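# Two Words per Caption Suffice for Robustness to Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

It is disputed whether CLIP owes its robustness to its images or to its captions. We determine how much a caption must say for robustness to be attainable, in a nonparametric model with nonlinear images and correlations of any order among the training features. One word never suffices: two worlds can have the same images and the same labels for every feature, yet require opposite classifiers after a shift. Two words suffice when images vary continuously and the training features obey no affine constraint. Every minimizer of the CLIP loss then yields, by an explicit formula, the Bayes classifier for every test distribution, including distributions on unseen feature combinations. Under further nondegeneracy conditions, two words still suffice when captions name only concepts that are present and have an unknown reporting bias. When neighboring images are separated by gaps of size $\delta$, the minimax regret with $L$ words is of order $\delta^{2L-1}$ for small gaps, and for long captions it has a sharp transition at $\delta=\pi L$. Finally, we give a contrastive loss that learns the robust classifier from finitely many two-word captions.

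## 1 Introduction

Zero-shot classifiers obtained by multimodal contrastive learning (MMCL) lose less accuracy under distribution shift than classifiers obtained by supervised learning (SL) (Radford et al., 2021). Fang et al. (2022) traced this experimentally to the diversity of the training images. Xue et al. (2024) argued that captions are also essential. They identified two mechanisms, intra-class contrasting and inter-class feature sharing, and showed that both weaken when features are masked out of the captions.

Their theorems compare two particular linear learners on two particular distributions, using a linearized contrastive loss. They leave open whether a better supervised learner could close the gap, and whether the required caption richness is a property of the data or of the algorithm. We ask the underlying question: **how much must captions say for any learner to be robust, and how does this depend on the diversity of the images?**

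We study captions that reveal $L$ of an image's $d$ features, and obtain four results.

1. **The threshold is two words** (Theorems 4.2 and 4.3). With $L=1$, every learner can be held to chance accuracy after a shift. With $L=2$, CLIP's scores determine the Bayes classifier for all shifts at once. The threshold does not depend on $d$ or on the strength or order of the spurious correlations.
2. **Reporting bias can be undone** (Theorem 4.7). Captions may name only present concepts, with an unknown preference for each phrase. The correlations between concepts then reveal the bias.
3. **Caption length and image diversity trade off** (Theorem 5.2). We find the exact exponent for small gaps between images and the sharp threshold for large gaps.
4. **A contrastive loss attains robustness from finite data** (Theorem 6.2). It is the linear loss used by Xue et al., restricted to hard negatives and given a quadratic correction.

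The idea behind the first result is short. Labels show how the posterior mean of the features changes from one image to the next. This change mixes direct evidence for a cow with evidence for the grass that usually accompanies it. The mixing matrix is the posterior covariance, which two-word captions reveal.

## 2 Related Works

**Theory of MMCL.** Nakada et al. (2023) analyze the linear loss. Chen et al. (2024), Oko et al. (2025) and Mehta & Harchaoui (2025) bound zero-shot error under conditions that link the task to the pretraining distribution. Cai et al. (2025) identify, up to a locally invertible map, the block of variables that captions retain. Such a map may still mix core and spurious features. Kamath et al. (2026) document reporting bias in captions.

**Distribution shift.** Our image model is the additive energy model of Mahajan et al. (2025), also familiar from nonlinear ICA (Hyvärinen et al., 2019). Mahajan et al. obtain the Bayes classifier on unseen combinations when every training image is annotated with all $d$ features. This is the closest positive result we know. For continuously varying images we reduce $d$ to two, which is optimal.

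**Learning from low-order statistics.** Cesa-Bianchi et al. (2011) estimate quadratic losses from a few attributes per example. Jayakumar et al. (2026) learn Ising models efficiently from moments of order proportional to the width, using polynomial approximation of the exponential. They also note that score matching needs only low-order moments. In their problem second moments already identify the model. Here the feature distribution is unrestricted, and identification itself is at issue.

**Borrowed tools.** That a variance function determines a natural exponential family is classical (Morris, 1982), and Theorem 4.3 applies this principle to the posteriors. The swap argument behind Theorem 6.2 comes from pairwise conditional likelihood (Liang & Qin, 2000), and contrasting nearby points appears in Ceylan & Gutmann (2018). The critical interval length $2\pi k$ for degree-$k$ rational approximation of the exponential is due to Borwein et al. (1996) and Rakhmanov et al. (1998); we prove the quantitative form that we need. Duality for rational approximation is used for lower bounds by Sherstov (2013).

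## 3 A Framework for Comparing Captions and Labels

### 3.1 Modeling Multimodal Data

**Features and images.** The feature vector $z$ lies in a finite set $\mathcal Z\subset\mathbb R^d$ and has training distribution $P$. An image $x\in\mathcal X$ has conditional density

$$p(x\mid z)=h(x)\exp\big(\langle f(x),z\rangle-\Psi(z)\big),\qquad z\in\mathcal Z. \tag{1}$$

Here $h>0$ and $f:\mathcal X\to\mathbb R^d$ are unknown, and $\Psi$ normalizes. We call $f$ the *evidence* and $(h,f,P)$ a *world*. The model includes $x=Dz+\xi$ with Gaussian noise $\xi$, as in Xue et al., and every smooth invertible distortion of such an image.

Put $\nu=Pe^{-\Psi}$ and $\Lambda(\theta)=\log\sum_z\nu(z)e^{\langle\theta,z\rangle}$. The training posterior and image density are

$$\mu_x(z)=\nu(z)e^{\langle f(x),z\rangle-\Lambda(f(x))},\qquad p(x)=h(x)e^{\Lambda(f(x))}. \tag{2}$$

Conversely, any positive $\nu$, any $f$ and any positive density $p$ define a world through (2). We write $m(x)$ and $V(x)$ for the mean and covariance of $\mu_x$.

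**Captions.** An *$L$-word caption* is $t=(S,z_S)$, where $S$ is an independent, uniformly random $L$-subset of $[d]$. The *$L$-word data* is the joint law of $(x,t)$. Knowing it is equivalent to knowing $p$ and all $L$-dimensional marginals of the posteriors. One-word data thus contains unlimited unlabeled images and an unlimited supervised dataset for each feature.

**Distribution shift.** A *task* consists of any distribution $Q$ on $\mathcal Z$ and any label function $y(z)$. Test images follow (1) with $z\sim Q$. The supports of $P$ and $Q$ may be disjoint. The learner is told the task but receives no test images for training. Its *regret* is the Bayes test accuracy minus its own test accuracy.

### 3.2 Multimodal Contrastive Learning

For a score $s(x,t)=\langle g_I(x),g_T(t)\rangle$ and a batch of at least two independent pairs, the CLIP loss is

$$-\mathbb E\log\frac{e^{s(x_1,t_1)}}{\sum_j e^{s(x_1,t_j)}}-\mathbb E\log\frac{e^{s(x_1,t_1)}}{\sum_j e^{s(x_j,t_1)}}.$$

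The encoders are unrestricted. There are finitely many captions, so every score is realizable in finite dimension. The next fact is standard (van den Oord et al., 2018; Oko et al., 2025).

**Lemma 3.1.** *Every minimizer satisfies $\Pr(t\mid x)\propto\Pr(t)e^{s(x,t)}$ for almost every $x$.*

Hence the scores, the caption frequencies and the unlabeled image distribution together determine the $L$-word data.

## 4 One Word Fails and Two Words Suffice

**Assumption 4.1.** (i) $\mathcal X$ is a connected open subset of a Euclidean space, $h$ is continuous, and $f$ is continuously differentiable. (ii) $\operatorname{Cov}_P(z)$ is nonsingular.

### 4.1 The Limits of Label Supervision

**Theorem 4.2.** *For every $\varepsilon>0$ there are $d$ and two worlds on $\mathcal Z=\{\pm1\}^d$ that satisfy Assumption 4.1 and have identical one-word data, such that the following hold for $y=z_1$ and uniform $Q$.*

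1. *In both worlds, the Bayes accuracy is at least $1-\varepsilon$ on the training distribution and on the test distribution.*
2. *Every classifier has test accuracy at most $1/2+\varepsilon$ in one of the two worlds.*

The proof is in Appendix B.1. The theorem covers every procedure that uses images and one label at a time, including robust training and self-supervised pretraining followed by probing. The two worlds have the same image distribution, so images alone cannot determine the robust classifier.

### 4.2 Robustness from Two Words

Two-word data gives $m(x)$ and $V(x)$. By Lemma 3.1, both can be computed from any CLIP minimizer and the caption frequencies.

**Theorem 4.3.** *Under Assumption 4.1, fix $x_0\in\mathcal X$. For every $z\in\mathcal Z$, seen in training or not,*

$$p(x\mid z)\ \propto\ p(x)\,\exp\int_{x_0}^{x}(z-m)^\top V^{-1}\,dm, \tag{3}$$

*where the integral is along any piecewise smooth path in $\mathcal X$. Consequently, two-word data yields zero regret on every task.*

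The proof is in Appendix B.2. The two parts of Assumption 4.1 correspond to the two mechanisms of Xue et al., and neither can be dropped.

**Intra-class variation** supplies the path in (3). Section 5 quantifies the loss when the path has gaps.

**Inter-class feature sharing** makes $V$ invertible. Suppose instead that $\langle a,z\rangle=b$ on the support of $P$. For bounded nonconstant $\phi$, replacing $(h,f)$ by $(he^{-b\phi},f+\phi a)$ preserves the entire training law but changes $p(x\mid z)$ off that hyperplane.

In Data Model 2 of Xue et al., with at least four classes, part (ii) holds exactly when their sharing parameter $\beta$ is positive. Their Theorem 5.4 needs a mean caption length that grows like $\alpha^2/\beta^2$, where $\alpha$ is the spurious strength. With Gaussian image noise of any positive variance, (3) is Bayes optimal with two words for all $\alpha,\beta>0$.

**The readout matters.** If class names occur as captions, Lemma 3.1 shows that comparing their scores gives the likelihood ratio of the classes under the training distribution. This is a function of one-word data, so Theorem 4.2 applies to it. With unrestricted encoders, the guarantee has to come from the scores of two-word prompts.

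Features may also interact in the image.

**Corollary 4.4.** *Let $\mathcal Z=\{\pm1\}^d$. In the exponent of (1) and in Assumption 4.1(ii), replace $z$ by the vector of its multilinear monomials of degrees $1,\dots,r$. Then $2r$ words yield zero regret on every task. With $2r-1$ words, the worst-case regret over $d$, worlds and tasks is at least $1/2$.*

The necessary caption length is therefore set by how features interact in the image, whatever their correlations in the training set.

### 4.3 Robustness under Unknown Reporting Bias

Real captions rarely state that something is absent, and writers prefer some phrases to others. Let $\mathcal Z=\{0,1\}^d$, and identify $z$ with the set of concepts present.

**Definition 4.5 (Biased captions).** Each $t\subseteq[d]$ has an unknown weight $b(t)\ge0$, positive when $|t|\le2$. Given $z$, and independently of $x$, the caption is $t\subseteq z$ with probability $b(t)/N(z)$, where $N(z)=\sum_{t\subseteq z}b(t)$.

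The empty caption plays the role of "a photo". Product weights give independent masking at unknown rates. General weights let "green banana" be reported more readily than "yellow banana". Put $\tilde\nu=\nu/N$ and

$$J_{ij}=\frac{\tilde\nu(\emptyset)\,\tilde\nu(\{i,j\})}{\tilde\nu(\{i\})\,\tilde\nu(\{j\})}.$$

**Assumption 4.6.** (i) $P$ gives positive mass to $\emptyset$, to each singleton, and to each pair contained in some element of its support. (ii) The Jacobian of $f$ has rank $d$ at some image. (iii) Every $i$ has a partner $j\ne i$ with $J_{ij}\notin\{0,1\}$.

If $i$ and $j$ ever co-occur, then $J_{ij}\notin\{0,1\}$ for all but at most one value of $b(\{i,j\})$.

**Theorem 4.7.** *Among worlds and weights satisfying Assumptions 4.1 and 4.6, the densities $p(x\mid t)$ of the occurring captions with $|t|\le2$ determine $p(x\mid z)$ for every $z\in\{0,1\}^d$. They therefore determine the Bayes classifier for every task.*

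The proof is in Appendix B.3. CLIP supplies the required ratios directly, since $e^{s(x,t)-s(x,\emptyset)}=p(x\mid t)/p(x\mid\emptyset)$.

For a single concept, the mention rate cannot be recovered without an extra condition, such as the existence of images in which the concept is certain (Elkan & Noto, 2008). Theorem 4.7 needs no such images, because the dependence between concepts fixes the unknown scales.

## 5 Understanding the Trade-off between Captions and Image Diversity

We now remove continuity. Image diversity is measured by how finely the images fill in the range of the evidence.

**Definition 5.1.** Let $\mathcal Z=\{\pm1\}^d$. The class $\mathcal W(d,\gamma,H,\delta)$ consists of the worlds with the following properties.

- $\mathcal X$ is the vertex set of a finite graph of diameter at most $H$, known to the learner.
- Adjacent images satisfy $\|f(x)-f(x')\|_1\le\delta$.
- Each $\mu_x$ is positive and satisfies $\mu_x(z_i\mid z_{-i})\ge\gamma$ for all $z$ and $i$.

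Let $\mathcal R_L$ be the minimax regret over this class and all tasks, given the $L$-word data, where $L\le d$.

**Theorem 5.2.**

**(a) Small gaps.** *Fix $L\ge1$, $d\ge2L$ and $0<\gamma\le1/10$. There are $c,C>0$ such that, for all sufficiently small $\delta$ and all $H\ge1$,*

$$c\,\delta^{2L-1}\le\mathcal R_L\le C H\delta^{2L-1}.$$

**(b) Large gaps.** *Let $\delta=\omega L$. If $\omega<\pi$, there are $c,C>0$ depending only on $\omega$ such that*

$$\mathcal R_L\le C H d\,\gamma^{-C}e^{-cL}.$$

*If $\omega>\pi$, then for every $\varepsilon>0$ there is $\gamma>0$ such that $\mathcal R_L\ge1/2-\varepsilon$ for all large $L$, all $d\ge L^3$ and all $H\ge1$.*

Here $\pi=3.14159\ldots$. Both lower bounds use the task $y=z_1$ with uniform $Q$. The proof is in Appendix C.

The theorem reconciles the two explanations of robustness within this model. Add intermediate images while keeping the path length $H\delta$ bounded. The regret is then $O(\delta^{2L-2})$, so diversity drives it to zero once $L\ge2$. When images are far apart, each word compensates for $\pi$ units of gap.

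## 6 A Contrastive Loss for Two-Word Captions

Let $\mathcal Z=\{\pm1\}^d$. From a caption with $S=\{i,j\}$, form

$$\hat z=\tfrac d2(z_ie_i+z_je_j),\qquad \hat M=I+\tbinom d2z_iz_j(e_ie_j^\top+e_je_i^\top).$$

These are unbiased for $z$ and $zz^\top$. A symmetric kernel $K(x,x')\ge0$ selects similar images as hard negatives. For a function $\phi$ of the image, write $\partial\phi=\phi(x)-\phi(x')$. Given $n$ independent examples, the learner takes three steps.

**Step 1.** Choose $\hat g\in\mathcal G$ to minimize the average, over pairs of distinct examples, of

$$K(x,x')\Big[-\langle\hat z-\hat z',\partial g\rangle+\tfrac14\,\partial g^\top\big(\hat M+\hat M'-\hat z\hat z'^\top-\hat z'\hat z^\top\big)\partial g\Big]. \tag{4}$$

The first term is the linear contrastive loss for the score $\langle g(x),\hat z\rangle$. The second term needs two words.

**Step 2.** Choose a scalar function $\hat\ell\in\mathcal H$ to minimize the pair average of $K\cdot\big(\partial\ell-\frac12\langle\hat z+\hat z',\partial\hat g\rangle\big)^2$.

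**Step 3.** Estimate $p(x\mid z)/p(x)$ by $e^{\langle\hat g(x),z\rangle-\hat\ell(x)}$ divided by its sample mean, and apply Bayes' rule with $Q$.

**Assumption 6.1.**

- For independent training images, $\mathbb EK=1$, $K\le K_{\max}$, and $\mathbb E[K(\partial\phi)^2]\ge\rho\operatorname{Var}\phi$ for all bounded $\phi$, where $\rho>0$.
- $\|\partial f\|_1\le\delta$ whenever $K>0$, and $V(x)\succeq\lambda I$ for all $x$, where $\lambda>0$.
- The classes are finite, with $f\in\mathcal G$ and $\Lambda\circ f\in\mathcal H$. Their members satisfy $\|g(x)\|_1\le G$ and $|\ell(x)|\le G$, where $G\ge1$.

**Theorem 6.2.** *Under Assumption 6.1, let $\varepsilon_n=K_{\max}d^2G^2\sqrt{\log(2|\mathcal G||\mathcal H|/\xi)/n}$. With probability at least $1-\xi$, the regret on all tasks simultaneously is at most*

$$Ce^{4G}\left(\sqrt{\frac{d(\delta^6+\varepsilon_n)}{\lambda\rho}}+\varepsilon_n\right),$$

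*where $C$ is an absolute constant.*

The proof is in Appendix D. As an example, let images lie on a flat torus with density bounded above and below, and let $f$ be Lipschitz. A neighborhood kernel of radius proportional to $\delta$ has $\rho\asymp\delta^2$. The bias is then $O(\delta^2)$, and shrinking $\delta$ with $n$ gives a polynomial rate whose exponent depends on the dimension of the torus.

## 7 Conclusion

In the additive energy model, two words per caption are necessary and sufficient for robustness to every shift of the feature distribution, provided images vary continuously and the training features obey no affine constraint. Longer captions compensate for gaps between images at the rates in Theorem 5.2.

Sections 4 and 5 concern population data. Theorem 4.7 uses analytic continuation and gives no stability estimate. The results show what CLIP's scores determine and how to extract it. They do not explain the robustness of ordinary class-name prompts in particular trained networks.

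## Appendix A: Preliminaries

**Proof of Lemma 3.1.** Shuffle the captions in the batch. The first term of the loss is the cross-entropy for guessing which one belongs to $x_1$. The true posterior is proportional to $\Pr(t_j\mid x_1)/\Pr(t_j)$. The score $\log[\Pr(t\mid x)/\Pr(t)]$ therefore minimizes this term, and likewise the second. So every minimizer of the sum minimizes the first term, and its softmax equals the true posterior almost surely. Apply this to batches containing any two given captions. ∎

**Lemma A.1** (Brown, 1986, Chapters 2–3). *If the finite support of $\nu$ affinely spans $\mathbb R^d$, then $\nabla\Lambda$ is an analytic diffeomorphism from $\mathbb R^d$ onto the interior of the convex hull of that support. The mean and covariance of the law proportional to $\nu(z)e^{\langle\theta,z\rangle}$ are $\nabla\Lambda(\theta)$ and $\nabla^2\Lambda(\theta)\succ0$.*

**Lemma A.2.** *Bayes' rule applied to nonnegative estimates $\hat p(x\mid z)$ has regret at most $\max_z\|\hat p(\cdot\mid z)-p(\cdot\mid z)\|_1$.*

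*Proof.* Put $a_j(x)=\sum_{z:y(z)=j}Q(z)p(x\mid z)$, and define $\hat a_j$ likewise. Choosing the maximizer of $\hat a_j(x)$ loses at most $\sum_j|a_j(x)-\hat a_j(x)|$. Integrate over $x$. ∎

## Appendix B: Analysis for Continuously Varying Images

### B.1 Analysis for SL: Proof of Theorem 4.2

**Two images.** Let $x\in\{\pm1\}$ and $z=(y,w)\in\{\pm1\}^{1+n}$, with training law proportional to

$$\exp\Big(ay\sum_jw_j+x\big(\eta y+\theta\sum_jw_j\big)\Big).$$

This is a world with $f(x)=x(\eta,\theta,\dots,\theta)$. Put $\sigma=xy$. Then $x$ is uniform and independent of $(\sigma,yw)$, and $\Pr(\sigma)\propto e^{\eta\sigma}\cosh^n(a+\theta\sigma)$. Given $\sigma$, the variables $yw_j$ are independent with mean $\tanh(a+\theta\sigma)$.

Fix $q\in(1/2,1)$ and $T\in\mathbb R$. For large $n$, define $a,\theta,\eta$ by

$$\tanh(a+\theta)=\frac12-\frac{(1-q)T}n,\qquad\tanh(a-\theta)=\frac12-\frac{qT}n,\qquad\Pr(\sigma=1)=q.$$

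Then $\mathbb E[y\mid x]=(2q-1)x$ and

$$\mathbb E[w_j\mid x]=x\big[q\tanh(a+\theta)-(1-q)\tanh(a-\theta)\big]=(q-\tfrac12)x.$$

So the one-word data does not depend on $T$, and the Bayes training accuracy is $q$. As $n\to\infty$,

$$n\theta\to\tfrac23(2q-1)T,\qquad\eta\to\tfrac12\log\tfrac q{1-q}-\tfrac13(2q-1)T.$$

Under uniform $Q$, we have $\Pr(x=y)=\frac12+\frac12\mathbb E\tanh(\eta+\theta\sum_jw_j)$. The sum $\theta\sum_jw_j$ has variance $n\theta^2\to0$.

Take $q>1-\varepsilon/2$, then $T=\mp T_0$ with $T_0$ large, and then $n$ large. On the test distribution, $\Pr(x=y)$ is at least $1-\varepsilon/2$ in one world and at most $\varepsilon/2$ in the other. Both Bayes accuracies are therefore at least $1-\varepsilon/2$. For each of the four deterministic classifiers, the two accuracies sum to at most $1+\varepsilon/2$. The same follows for randomized classifiers.

**Connecting the images.** Let $\bar m=\mathbb E[z\mid x=1]$, which is common to both worlds and lies in the open cube. In each world keep $\nu$, and extend the evidence to $[-1,1]$ by $f(x)=(\nabla\Lambda)^{-1}(x\bar m)$. By Lemma A.1 this is analytic and agrees with the old evidence at $\pm1$.

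Take $\mathcal X=(-1,1)$ with a common smooth, positive, even image density $p$. Both worlds satisfy Assumption 4.1. Both have posterior mean $x\bar m$, so their one-word data agree.

Let $p$ concentrate near $\pm1$. The total variation distance between the laws $p(x)\mu_x(z)$ and $p(x)\mu_{\operatorname{sign}x}(z)$ tends to zero. Every $z$ has probability bounded away from zero, so the same holds conditionally on $z$, and hence for the test laws. Under the second law, $|x|$ is independent of $(\operatorname{sign}x,z)$. Any classifier is then a randomized classifier for the two-image world. Both claims follow once $p$ is concentrated enough. ∎

### B.2 Analysis for MMCL: Proofs of Theorem 4.3 and Corollary 4.4

By (2) and Lemma A.1, $m=\nabla\Lambda(f)$ and $V=\nabla^2\Lambda(f)\succ0$. Both are continuous, so the two-word data determines them everywhere. Along any path,

$$dm=V\,df,\qquad d\Lambda(f)=m^\top df.$$

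Hence $(z-m)^\top V^{-1}dm=d\big(\langle f,z\rangle-\Lambda(f)\big)$. By (1) and (2), $p(x\mid z)$ is proportional to $p(x)e^{\langle f(x),z\rangle-\Lambda(f(x))}$ for every $z\in\mathcal Z$. This proves (3). Normalizing and applying Bayes' rule gives zero regret. ∎

For the corollary, a product of two monomials involves at most $2r$ features. The proof above therefore applies to the vector of monomials.

For the lower bound, take the worlds of Theorem 4.2. Replace each bit by a block of $r$ bits, uniform subject to having that bit as their product. Let the label be the product of the first block. The new training distribution has full support. A caption with $2r-1$ words contains at most one complete block. Its other bits are uniform and independent of that block and of the image. The two worlds thus have the same data, and one of them forces regret at least $1/2-2\varepsilon$. ∎

### B.3 MMCL with Biased Captions: Proof of Theorem 4.7

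**Reduction to unknown scales.** Consider the auxiliary world with the same $p(x\mid z)$ and with training distribution proportional to $P/N$. Its base measure is proportional to $\tilde\nu$, and its image density is $p(x\mid\emptyset)$. Let $g_t(x)$ be its posterior probability that $t\subseteq z$, and write $m_i=g_{\{i\}}$. Summing over $z$ gives

$$p(x\mid t)\propto p(x\mid\emptyset)\,g_t(x).$$

Suppose a second admissible model, marked by primes, has the same occurring captions and the same densities for $|t|\le2$. Then there are positive constants with $m_i'=\alpha_im_i$, and $g_{ij}'=\alpha_{ij}g_{ij}$ for each occurring pair. For the other pairs, $g_{ij}=g_{ij}'=0$. We show that all these constants equal one.

**Analytic continuation.** Let $\Omega$ and $\Omega'$ be the interiors of the convex hulls of the two supports. Fix an occurring pair. By Lemma A.1, $R=g_{ij}/(m_im_j)$ is an analytic function of the mean $m\in\Omega$, and similarly for $R'$. With $\alpha=\operatorname{diag}(\alpha_1,\dots,\alpha_d)$,

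$$R'(\alpha m)=\frac{\alpha_{ij}}{\alpha_i\alpha_j}R(m) \tag{5}$$

on $m(\mathcal X)$. This set has interior by Assumption 4.6(ii). So (5) holds throughout the convex open set $\Omega\cap\alpha^{-1}\Omega'$. By Assumption 4.6(i), that set contains all sufficiently small positive vectors.

**Expansion at the empty scene.** For a natural parameter $\theta$, put $u_l=e^{\theta_l}\tilde\nu(\{l\})/\tilde\nu(\emptyset)$. The partition function is proportional to the multi-affine polynomial

$$Z(u)=1+\sum_lu_l+\sum_{k<l}J_{kl}u_ku_l+\cdots.$$

With subscripts on $Z$ denoting derivatives, $m_l=u_lZ_l/Z$ and $R=ZZ_{ij}/(Z_iZ_j)$. The map $u\mapsto m$ has identity Jacobian at $0$ and preserves the sign of each coordinate nearby. Hence $R$ extends analytically to a neighborhood of $m=0$, with $R(0)=J:=J_{ij}>0$. The same holds for $R'$, and (5) persists there.

Set $m_l=0$, equivalently $u_l=0$, for $l\notin\{i,j\}$. On this plane $m_i+m_j-g_{ij}=1-1/Z$, so

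$$\frac{R(0)}{R(m)}=\frac{(1+Ju_i)(1+Ju_j)}{Z}=1+(J-1)(m_i+m_j-g_{ij}).$$

Also $g_{ij}=Jm_im_j+O(\|m\|^3)$. By (5), $R'(0)/R'(\alpha m)=R(0)/R(m)$. Comparing the coefficients of $m_i$, $m_j$ and $m_im_j$ gives

$$(J'-1)\alpha_i=(J'-1)\alpha_j=J-1,\qquad J'(J'-1)\alpha_i\alpha_j=J(J-1).$$

If $J=1$, then $J'=1$. If $J\ne1$, eliminating $\alpha_i$ and $\alpha_j$ gives $J'/(J'-1)=J/(J-1)$. Hence $J'=J$ and $\alpha_i=\alpha_j=1$.

By Assumption 4.6(iii), every $\alpha_i$ equals one. Since $J'=J$ for every occurring pair, (5) at $m=0$ gives $\alpha_{ij}=1$. The auxiliary worlds therefore have the same image density and the same posterior means and covariances, using $z_i^2=z_i$. Theorem 4.3 shows that they have the same $p(x\mid z)$. ∎

## Appendix C: Analysis for Images with Gaps

Call real polynomials $(A,B)$ a *$(k,\varepsilon)$-approximant* of a function $F$ on an interval if they have degree at most $k$, are positive there, and satisfy $|\log(B/A)-F|\le\varepsilon$ there. We show that an approximant gives a learner, and that the absence of one gives indistinguishable worlds.

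### C.1 From Approximants to Learners

**Lemma C.1.** *Let $(A,B)$ be an $(L-1,\varepsilon)$-approximant of $F(v)=v$ on $[-\delta,\delta]$, with $\varepsilon>0$ and with $\log B$ $\kappa$-Lipschitz there. Then $\mathcal R_L\le51Hd\,\gamma^{-\kappa-1/2}\varepsilon$.*

*Proof.* Put $\gamma'=\gamma^{1+2\kappa}/2$ and $a=3\varepsilon/\sqrt{\gamma'}$. We may assume $a\le1$, since otherwise the bound exceeds one.

Fix an edge $(x,x')$. We have $\mu_{x'}(z)=e^{c+\langle\theta,z\rangle}\mu_x(z)$ with $\theta=f(x')-f(x)$. Normalization gives $|c|\le\delta$. The conditional log-odds of $z_i$ under the two posteriors differ by $2\theta_i$, so $|\theta_i|\le\log(1/\gamma)$. Thus $(c,\theta)$ lies in the compact convex set

$$\mathcal K=\{(\tilde c,\tilde\theta):|\tilde c|\le\delta,\ \|\tilde\theta\|_1\le\delta,\ \|\tilde\theta\|_\infty\le\log(1/\gamma)\}.$$

The vector field

$$\Phi(\tilde c,\tilde\theta)=\mathbb E_{\mu_x}\big[(1,z)\,e^{\tilde c}B(\langle\tilde\theta,z\rangle)\big]-\mathbb E_{\mu_{x'}}\big[(1,z)\,A(\langle\tilde\theta,z\rangle)\big]$$

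uses only moments of degree at most $L$, so the learner knows it. Let $(\hat c,\hat\theta)$ be a fixed point of $\operatorname{Proj}_{\mathcal K}\circ(\mathrm{id}-\Phi)$, which exists by Brouwer's theorem. The projection inequality gives $\langle\Phi(\hat c,\hat\theta),(\hat c-c,\hat\theta-\theta)\rangle\le0$.

Write $\Delta(z)=\hat c-c+\langle\hat\theta-\theta,z\rangle$. Let $r(z)\in[-\varepsilon,\varepsilon]$ be the value of $\log(B/A)(v)-v$ at $v=\langle\hat\theta,z\rangle$. Let $\bar\mu$ be the probability law proportional to $B(\langle\hat\theta,z\rangle)\mu_x(z)$. The inequality becomes

$$\mathbb E_{\bar\mu}\big[\Delta(1-e^{-\Delta-r})\big]\le0.$$

The integrand is negative only if $\Delta$ and $\Delta+r$ have opposite signs. Both then have modulus at most $\varepsilon$, so the integrand is always at least $-2\varepsilon^2$. If $|\Delta|\ge a$, it is at least $a(1-e^{-a/2})\ge a^2/3$. Hence

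$$\bar\mu(|\Delta|\ge a)\le6\varepsilon^2/a^2<\gamma'. \tag{6}$$

Flipping one coordinate changes $\bar\mu$ by a factor of at most $\gamma^{-1-2\kappa}$. So $\bar\mu(z_i\mid z_{-i})\ge\gamma'$. If $|\hat\theta_i-\theta_i|\ge a$, then for each $z_{-i}$ one value of $z_i$ has $|\Delta|\ge a$, contradicting (6). Therefore $\|\hat\theta-\theta\|_\infty<a$. By (6) some $z$ has $|\Delta(z)|<a$, and so $|\Delta|\le3da$ everywhere.

Since $p(x'\mid z)/p(x\mid z)=e^{c+\langle\theta,z\rangle}p(x')/p(x)$, we have estimated the logarithm of this ratio within $3da$, for all $z$. Multiply the estimates along shortest paths from a fixed image and normalize. This gives densities $\hat p(\cdot\mid z)\ge e^{-6Hda}p(\cdot\mid z)$, whose $L^1$ error is at most $12Hda$. Apply Lemma A.2 and $36\sqrt2<51$. ∎

### C.2 From Inapproximability to Indistinguishable Worlds

**Lemma C.2.** *Let $n\ge k\ge0$, $\theta>0$, $0<\eta<\beta$ and $0<v_0<1$. Put $\tau=\tanh\theta$ and $s=\sinh(\beta+\eta)/\sinh(\beta-\eta)$. Suppose $2(n-k)\operatorname{artanh}(\tau v)$ has no $(k,\log s)$-approximant on $[-v_0,v_0]$. Then*

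$$\mathcal R_{k+1}\ge\tfrac12\mathbb E\tanh\Big(\eta+\theta\sum_{j=1}^nw_j\Big)$$

*for independent uniform signs $w_j$, whenever $d\ge n+1$, $H\ge1$, $\delta\ge2\eta+2n\theta$ and*

$$\gamma\le\min\big\{(1+e^{2\beta+2\eta})^{-1},\ (1-v_0)e^{-2\theta}/2\big\}.$$

*Proof.* For $\sigma=\pm1$ and $|v|\le v_0$, define

$$U(\sigma,v)=\Big(\sinh(\sigma\beta+x\eta)(1+x\tau v)^{n-k}v^j\Big)_{x=\pm1,\ 0\le j\le k}.$$

Suppose $0$ is outside the compact convex hull of these vectors. A separating functional gives polynomials $A,B$ of degree at most $k$ such that $a=A(v)(1+\tau v)^{n-k}$ and $b=B(v)(1-\tau v)^{n-k}$ satisfy

$$\sinh(\sigma\beta+\eta)\,a-\sinh(\sigma\beta-\eta)\,b>0$$

for all $\sigma$ and $v$. That is, $sa>b$ and $sb>a$. As $s>1$, this forces $a,b>0$ and $|\log(b/a)|<\log s$, contrary to the hypothesis. So some finitely supported law of $(\sigma,v)$ has $\mathbb EU=0$.

On two adjacent images $x=\pm1$, define a training law of $(x,y,w)$ proportional to

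$$\mathbb E_{\sigma,v}\Big[e^{\sigma\beta y}\prod_{j=1}^n(1+vw_j)\Big]\exp\Big(x\eta y+x\theta\sum_jw_j\Big).$$

This is a world with gap $2\eta+2n\theta$. Each posterior is a mixture of product measures in which both values of every coordinate have probability at least $\gamma$. Its conditional probabilities are therefore at least $\gamma$. If $d>n+1$, add independent uniform features with zero evidence.

For $S\subseteq[n]$ with $|S|=j\le k$, summing over $y$ and $w$ gives

$$\mathbb E\Big[y\prod_{i\in S}w_i\,\Big|\,x\Big]\propto\mathbb E_{\sigma,v}\big[\sinh(\sigma\beta+x\eta)(1+x\tau v)^{n-j}(v+x\tau)^j\big]=0,$$

because $(1+x\tau v)^{k-j}(v+x\tau)^j$ has degree at most $k$. Replacing $y$ by $-y$ thus gives a second world with the same $(k+1)$-word data.

Under uniform $Q$, the accuracies of any classifier of $y$ in the two worlds sum to one. In each world, one of the classifiers $\pm x$ has accuracy $\frac12+\frac12\mathbb E\tanh(\eta+\theta\sum_jw_j)$. ∎

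### C.3 Rational Approximation of the Exponential

Every complex $\zeta\notin[-1,1]$ equals $(a+a^{-1})/2$ for some $0<|a|<1$. For $t=\cos\varphi$ we have $t-\zeta=-(1-ae^{i\varphi})(1-ae^{-i\varphi})/(2a)$. Hence

$$\log|t-\zeta|=-\log|2a|-\sum_{j\ge1}\frac2j\operatorname{Re}(a^j)\cos j\varphi. \tag{7}$$

**Lemma C.3.** *For $0<\omega<\pi$ there are $c,C,\kappa>0$ such that, for every $k\ge1$, the function $F(v)=v$ has a $(k,Ce^{-ck})$-approximant on $[-\omega k,\omega k]$ with $\log B$ $\kappa$-Lipschitz.*

*Proof.* The integral $I=\int_0^{2\pi}\sqrt{\cos^2\alpha+b^2}\,d\alpha$ tends to $4$ as $b\to0$. So we can choose $b>0$ and $r\in(0,1)$ with $4\pi r/I=\omega$. Define

$$W(\alpha)=\big(\sqrt{\cos^2\alpha+b^2}+\cos\alpha\big)/I.$$

This is a positive, even, analytic probability density on the circle. The square root has period $\pi$. For odd $j$, therefore, $\int W\cos j\alpha$ equals $\pi/I$ if $j=1$ and zero otherwise.

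Let $\alpha(u)$ invert $u=\int_0^\alpha W$. It is odd and analytic, with $\alpha(u+1)=\alpha(u)+2\pi$. For $0\le l<k$, put $a_l=re^{i\alpha(l/k)}$ and $\zeta_l=(a_l+a_l^{-1})/2$. These points are closed under conjugation and lie on a fixed ellipse at a distance $D>0$ from $[-1,1]$. So $\Pi(t)=\pm\prod_l(t-\zeta_l)$ is real and, for one sign, positive on $[-1,1]$. By (7),

$$\log\frac{\Pi(-t)}{\Pi(t)}=\sum_{l=0}^{k-1}\Gamma_t(l/k),\qquad\Gamma_t(u)=\sum_{j\text{ odd}}\frac{4r^j}j\cos(j\alpha(u))\cos j\varphi.$$

We have $\int_0^1\Gamma_t=4\pi rt/I=\omega t$. The function $\alpha$ extends analytically to a horizontal strip on which $|\operatorname{Im}\alpha|\le\frac12\log(1/r)$. On that strip $\Gamma_t$ is analytic, 1-periodic and bounded uniformly in $t$. Its Fourier coefficients therefore decay exponentially.

Summing over $l$ retains only the frequencies divisible by $k$. So the sum is $\omega kt+O(ke^{-c'k})$, uniformly in $t$. Take $A(v)=\Pi(v/(\omega k))$ and $B(v)=A(-v)$. Then $|(\log B)'|\le1/(\omega D)$. ∎

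**Lemma C.4.** *If $F(t)=Tt$ has a $(k,\varepsilon)$-approximant on $[-1,1]$, then $T\le(1+1/M)(\pi k+2M\varepsilon)$ for every integer $M\ge1$.*

*Proof.* Let $\sum_{j=1}^Mq_j\cos j\alpha$ be the Fejér mean of order $M$ of $\operatorname{sign}(\cos\alpha)$. It is bounded by one in modulus, with $q_1=\frac4\pi\frac M{M+1}$ and $j|q_j|\le4/\pi$. Define

$$\mathcal J(\phi)=\frac1\pi\int_0^\pi\phi(\cos\varphi)\sum_{j=1}^Mjq_j\cos j\varphi\,d\varphi.$$

Then $\mathcal J(1)=0$, $\mathcal J(t)=q_1/2$ and $|\mathcal J(\phi)|\le(4M/\pi)\|\phi\|_\infty$. By (7), $\mathcal J(\log|t-\zeta|)=-\sum_jq_j\operatorname{Re}(a^j)$. This has modulus at most one by the maximum principle. Since $A$ and $B$ have at most $2k$ roots in total, $Tq_1/2\le2k+4M\varepsilon/\pi$. Rearrange. ∎

### C.4 Proof of Theorem 5.2

Put $k=L-1$.

**Upper bounds.** The diagonal Padé approximant of the exponential has degree $k$, with $A(0)=B(0)=1$ and $B(v)/A(v)=e^v+O(v^{2k+1})$. For small $\delta$ it satisfies Lemma C.1 with $\varepsilon=O(\delta^{2k+1})$ and bounded $\kappa$. This proves the upper bound in (a).

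For (b), apply Lemma C.3 with some $\omega'\in(\omega,\pi)$. For large $L$ we have $\omega L\le\omega'k$, so Lemma C.1 applies. Enlarging $C$ covers the remaining $L$.

**Lower bound in (a).** In Lemma C.2, take $n=2k+1$, $v_0=\beta=1/2$, $\theta=\delta/(4n)$ and $\eta=c_0\delta^{2k+1}$. For small $c_0$ and $\delta$, the conditions on $\delta$ and $\gamma$ hold.

Suppose an approximant exists, and write its polynomials in the variable $u=\tau v$. Put

$$Y(u)=A(u)(1+u)^{k+1}-B(u)(1-u)^{k+1}.$$

The linear map $(A,B)\mapsto Y$ is injective, because the two powers are coprime and $\deg A,\deg B\le k$. Also $\deg Y\le2k+1$. Equivalence of norms on coefficient spaces gives the first inequality below, and the approximation property gives the second:

$$c_k\tau^{2k+1}\|(A,B)\|\le\sup_{|u|\le\tau/2}|Y(u)|\le C_k(s-1)\|(A,B)\|.$$

But $s-1=O(\eta)$ and $\tau\asymp\delta$, so this fails for small $c_0$. Lemma C.2 therefore applies. By symmetry of $X=\theta\sum_jw_j$, its bound equals

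$$\tfrac14\mathbb E[\tanh(X+\eta)-\tanh(X-\eta)],$$

which is at least $\eta/4$ for small $\delta$.

**Lower bound in (b).** Choose $\omega'<\omega$ and $v_0<1$ with $\omega'v_0>\pi$. Choose $\eta>0$ with $\tanh\eta>1-\varepsilon$. Put

$$\beta=2\eta,\qquad n=d-1,\qquad\theta=\frac{\omega'L}{2n},\qquad\gamma=\min\Big\{\frac1{1+e^{6\eta}},\frac{1-v_0}4\Big\}.$$

For large $L$, the conditions on $\delta$ and $\gamma$ in Lemma C.2 hold, and $s$ is a constant. Since $d\ge L^3$, we have $2(n-k)\operatorname{artanh}(\tau v)=\omega'Lv+o(1)$ uniformly. By Lemma C.4, an approximant would force

$$\omega'v_0L\le(1+1/M)\big(\pi L+2M(\log s+1)\big).$$

This fails for a large fixed $M$ and all large $L$. So Lemma C.2 applies. Since $n\theta^2\to0$, its bound tends to $\frac12\tanh\eta>\frac12-\varepsilon$. ∎

## Appendix D: Analysis for Finite Samples

We prove Theorem 6.2. Write $\|X\|_K^2=\mathbb E[K\|X\|_2^2]$ and $b=\delta^6+\varepsilon_n$. Note that $\lambda\le1$.

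**Concentration.** An order-two U-statistic with kernel bounded by $M$ deviates from its mean by more than $CM\sqrt{\log(2/\xi)/n}$ with probability at most $\xi$ (Hoeffding, 1963). Both pair losses are bounded by $CK_{\max}d^2G^2$. With probability at least $1-\xi/2$, they are therefore within $C\varepsilon_n$ of their means, uniformly over $\mathcal G\times\mathcal H$.

The summands in Step 3 lie in $[e^{-2G},e^{2G}]$. Take a union bound over $\mathcal G\times\mathcal H\times\mathcal Z$. With probability at least $1-\xi/2$, all their sample means have relative error at most $Ce^{4G}\varepsilon_n$. We work on both events. We may assume that this relative error is at most $1/2$, since otherwise the theorem is trivial.

**Step 1.** Put $u_g=\langle z-z',\partial g\rangle$. The mean of (4) is $\mathbb E[K(-u_g+u_g^2/4)]$. Swapping $z$ and $z'$ negates $u_g$ and multiplies the joint density by $e^{-u_f}$. Averaging over the swap gives $\mathbb E[Ku_g]=\mathbb E[Ku_g\tanh(u_f/2)]$. Up to a constant, the mean of (4) is thus

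$$\tfrac14\|u_g-2\tanh(u_f/2)\|_K^2.$$

Where $K>0$ we have $|u_f|\le2\delta$, so $|u_f-2\tanh(u_f/2)|\le|u_f|^3/12\le\delta^3$. Comparing $\hat g$ with $f\in\mathcal G$ gives $\|u_{\hat g}-u_f\|_K^2\le Cb$. Given $(x,x')$, the covariance of $z-z'$ is at least $2\lambda I$. Hence

$$\|\partial(\hat g-f)\|_K^2\le Cb/\lambda. \tag{8}$$

**Step 2.** Up to a term independent of $\ell$, the population loss is $\|\partial\ell-Y\|_K^2$, where $Y=\frac12\langle m(x)+m(x'),\partial\hat g\rangle$.

The third derivative of $s\mapsto\Lambda(f(x')+s\,\partial f)$ is a third central moment of $\langle\partial f,z\rangle$. Its modulus is at most $2\delta^3$ where $K>0$. The trapezoid rule gives

$$|Y-\partial(\Lambda\circ f)|\le\delta^3+\sqrt d\,\|\partial(\hat g-f)\|_2.$$

Comparing $\hat\ell$ with $\Lambda\circ f\in\mathcal H$ and using (8),

$$\|\partial(\hat\ell-\Lambda\circ f)\|_K^2\le Cdb/\lambda. \tag{9}$$

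**Step 3.** Fix $z$. Put $\psi_0=\langle f,z\rangle-\Lambda\circ f$ and $\psi_1=\langle\hat g,z\rangle-\hat\ell$. By (8), (9) and the variance inequality in Assumption 6.1,

$$\operatorname{Var}_p(\psi_1-\psi_0)\le Cdb/(\lambda\rho).$$

For $s\in[0,1]$, let $p_s$ be the density proportional to $p\,e^{(1-s)\psi_0+s\psi_1}$. Then $p_0=p(\cdot\mid z)$ and $p_s\le e^{4G}p$. Differentiating in $s$,

$$\Big\|\frac{d}{ds}p_s\Big\|_1\le\sqrt{\operatorname{Var}_{p_s}(\psi_1-\psi_0)}\le e^{2G}\sqrt{\operatorname{Var}_p(\psi_1-\psi_0)}.$$

So $\|p_1-p_0\|_1\le Ce^{2G}\sqrt{db/(\lambda\rho)}$. Replacing the normalizer of $p_1$ by its sample mean adds at most $Ce^{4G}\varepsilon_n$. These bounds hold for every $z$, and the unknown factor $p(x)$ cancels in Bayes' rule. Lemma A.2 completes the proof. ∎
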